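\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{Making Sequences of Smooth Estimators Exactly Brownian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential A/B tests are often computed by treating a sequence of estimates as though it came from a Brownian motion with drift. This is only an approximation, and its error depends on the unknown distribution of the data.

We show that it can be made exact. Let the data be i.i.d.\ from $P$, and let $\beta(P)$ be a smooth function of expectations of bounded functions. For any prescribed class $\cP_0$, a randomized procedure that does not know $P$ outputs a path that is exactly a Brownian motion with drift $\beta(P)$ whenever $P\in\cP_0$. On the rest of the model, its total variation error over the infinite horizon is as small as desired. If $\cP_0$ is weakly compact, $\beta$ is continuous on it, and the underlying estimators are efficient with largest asymptotic variance $\sigma^2(P)$, the least possible long-run number of observations per unit of Brownian time is
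$$
\max\Big\{\sigma^2(P),\ \sup_{Q\in\cP_0}\frac{|\beta(Q)-\beta(P)|^2}{2\,\KL(P\|Q)}\Big\}.
$$
One procedure attains this rate at every $P$. Without any compactness, the closed form mixture test can be given size exactly $\alpha$ throughout a composite null, and for a scalar parameter it loses no asymptotic local power. Applications include proportions, regular compact parametric models, smooth moment models for bounded data, and the non-parametric Behrens-Fisher problem.
\end{abstract}

\section{Introduction}

An experimentation platform reports many metrics, and its users look at them whenever they like. \cite{fellows} proposed a single recipe for all of these metrics. One takes a maximum likelihood or generalized method of moments (GMM) estimator, treats its successive values as Gaussian, and computes the mixture sequential probability ratio test (mSPRT) in closed form. If the Gaussian description were exact, much more than this test would be available. Every boundary, power calculation and confidence sequence for a Brownian drift would apply as it stands, whatever the nuisance parameters.

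We ask whether a sequence of estimators can have this law exactly, and how much data that requires. For i.i.d.\ data and parameters that are smooth in the sense of Definition \ref{def:smooth}, the answer to the first question is yes, provided that the estimators may be randomized and released at random sample sizes. Under the compactness, continuity and efficiency conditions in the abstract we also answer the second. The cost is the larger of two numbers. One is the usual asymptotic variance. The other compares Gaussian tails with the large deviations of the data, and involves only the distributions at which exactness is demanded. If exactness is demanded only under the null hypothesis $\beta=0$, the second number is zero at every null distribution.

Section 2 reviews earlier work and gives the definitions. Section 3 proves the lower bound on the cost. Section 4 constructs a procedure that attains it; the main result is Theorem \ref{the:main}. Section 5 applies the result to the mSPRT and to binary, numeric and ordinal metrics.

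\section{Preliminaries: Gaussian Sequential Tests}

Let $W_b$ be the law of a standard Brownian motion $Y$ in $\R^d$ with drift $b$, and let $\tilde\beta_t=Y(t)/t$. For a prior $g$, the mSPRT of \cite{robbins} rejects $b=0$ when
\begin{equation}\label{eq:msprt}
\Lambda^g_t=\frac{\int\phi(\tilde\beta_t\mid b,t^{-1}I)\,g(db)}{\phi(\tilde\beta_t\mid 0,t^{-1}I)}=\int e^{b\cdot Y(t)-t|b|^2/2}g(db)
\end{equation}
exceeds $1/\alpha$. Here $\phi$ is the normal density. The recipe above replaces $\tilde\beta_t$ by an estimator and $t^{-1}I$ by its estimated covariance.

Asymptotic error control for tests of this kind was proved by \cite{ws24} and \cite{bibaut}. It was made uniform over distributions by \cite{ws23} and extended to U-statistics by \cite{cai}. Such results rest on strong approximation, in which the Brownian motion is constructed with knowledge of $P$ and is not available to the analyst. \cite{ramdas} give confidence sets for means that are valid in finite samples and have Gaussian width in the limit. Their guarantees are inequalities for particular procedures, whereas we seek equality in law for a whole path.

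The removal of a nuisance parameter by a random sample size goes back to \cite{stein}. For a finite null, \cite{zhang} and \cite{he} construct e-values with the same law under every null distribution. The transformation of one experiment into another is the subject of \cite{lecam}. Repeated experiments with two states are compared by \cite{mu}, and experiments with finitely many states are compared under sequential sampling by \cite{li}. That Kullback-Leibler divergences govern sequential sample sizes has been known since \cite{wald} and \cite{chernoff}, and our lower bound is their argument. Exact simulation for a continuum of parameters is studied under the name of Bernoulli factories \citep{keane,nacu,holtz}. Our contribution is a Gaussian output that is exact on a continuous, possibly infinite dimensional, model and that attains the optimal constant.

Throughout, $X_1,X_2,\ldots$ are i.i.d.\ on a Polish space, with law $P$ in a model $\cP$. In an A/B test, $X_i$ may hold one user from each arm. The parameter is $\beta:\cP\to\R^d$, and $\cP_0\subseteq\cP$ is the class on which exactness is required. For a covariance matrix, $\|\cdot\|$ is the largest eigenvalue.

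\begin{definition}\label{def:conv}
A converter is a continuous process $Y$ with $Y(0)=0$, together with nondecreasing stopping times $N(t)$ that are finite almost surely under every $P\in\cP$, such that $(Y(s))_{s\le t}$ is a function of $X_1,\ldots,X_{N(t)}$ and an independent random seed. Let $\delta_s(P)$ be the total variation distance between the law of $(Y(s+u)-Y(s))_{u\ge0}$ and $W_{\beta(P)}$. The converter is valid if
$$
\delta_0(P)=0\ \text{ for all }P\in\cP_0,\qquad\text{and}\qquad\sup_{P\in\cP}\delta_s(P)\to0\ \text{ as }s\to\infty.
$$
\end{definition}

A converter does not depend on $P$. The choice $\cP_0=\cP$ asks for exactness everywhere, and $\cP_0=\emptyset$ asks only for an approximation over the infinite horizon.

\begin{definition}\label{def:smooth}
A representation of $\beta$ is an identity $\beta(P)=f(E_Ph(X_1,\ldots,X_l))$ holding on $\cP$. Here $h$ is a bounded measurable map into a separable Hilbert space, and $f$ is $C^3$ with bounded derivatives of orders $0$ to $3$. Its variance at $P$ is
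$$
l\,\big\|\cov_P\big(f'(E_Ph)\,h(X_1,\ldots,X_l)\big)\big\|.
$$
The parameter is smooth if it has a representation. We then fix a nonempty countable family of representations, and write $\sigma^2(P)$ for the infimum of their variances.
\end{definition}

This is the delta method variance. It is enough for $f$ to be $C^3$ near a compact set containing all the means $E_Ph$, since a finite partition of unity then gives an extension with bounded derivatives. Allowing a family lets us cover U-statistics and unbounded scores in Section 5.

The information bound $\sigma_*^2(P)$ is the supremum of $a^2$ over curves $(P_s)$ in $\cP$ such that $\KL(P\|P_s)\sim s^2/2$ and $|\beta(P_s)-\beta(P)|/s\to a$ as $s\downarrow0$. We call the estimators efficient at $P$ if $\sigma^2(P)=\sigma_*^2(P)$. Finally, put
$$
\rho(P)=\sup_{Q\in\cP_0:\ \beta(Q)\ne\beta(P)}\frac{|\beta(Q)-\beta(P)|^2}{2\,\KL(P\|Q)},\qquad\kappa(P)=\max\{\sigma^2(P),\rho(P)\}.
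$$
An empty supremum is zero.

\section{The Cost of Exactness}

\begin{theorem}\label{the:lower}
Every valid converter satisfies, for every $P\in\cP$,
$$
\liminf_{t\to\infty}\frac{E_PN(t)}{t}\ge\max\{\sigma_*^2(P),\rho(P)\}.
$$
If $P\in\cP_0$, then $E_PN(t)\ge t\rho(P)$ for all $t>0$.
\end{theorem}
\textbf{Proof:}
By Wald's identity and data processing, $E_PN(t)\,\KL(P\|Q)$ is at least the divergence between the laws under $P$ and $Q$ of any function of $(Y(s))_{s\le t}$. If $P,Q\in\cP_0$, the divergence for $Y(t)$ is $t|\beta(Q)-\beta(P)|^2/2$. This proves the last claim.

In general, put $t'=t-\sqrt t$ and $B_t=(Y(t)-Y(\sqrt t))/t'$. Let $Q\in\cP_0$ and $0<\epsilon<\Delta=|\beta(Q)-\beta(P)|$. The event $A=\{|B_t-\beta(P)|\le\epsilon\}$ has $P(A)\to1$ and $Q(A)\le e^{-t'(\Delta-\epsilon)^2/2}$. The divergence for its indicator is at least $P(A)\log(1/Q(A))-\log2$. Dividing by $t$ and letting $\epsilon\to0$ gives the bound $\rho(P)$.

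Now take a curve as in the definition of $\sigma_*^2$, and let $Q=P_s$ with $s=t^{-1/2}$. Up to $o(1)$ in total variation, $\sqrt{t'}(B_t-\beta(P))$ is $N(0,I)$ under $P$ and $N(w_t,I)$ under $Q$, where $|w_t|\to a$. By lower semicontinuity, the divergence between its two laws has limit inferior at least $a^2/2$. Since $\KL(P\|Q)\sim1/(2t)$, the bound $a^2$ follows.
$\blacksquare$

The term $\rho$ has a simple meaning. With probability about $e^{-n\KL(P\|Q)}$, a sample from $Q$ looks like a sample from $P$. An estimator with exactly Gaussian tails under $Q$ can be fooled in this way only as often as those tails permit.

\section{An Efficient Converter}

We first make the estimator exactly unbiased. This reduces the problem to one about means, which we solve on a finite alphabet. We then join the resulting normal estimates into a path.

\subsection{Unbiased Estimates and Coins}

The next result combines the jackknife with randomized telescoping \citep{rhee,blanchet}. For our purposes it matters that the estimate is bounded.

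\begin{theorem}\label{the:unb}
Let $h_1,h_2,\ldots$ be i.i.d.\ in a separable Hilbert space with $|h_i|\le B$. Let $f$ be a $C^3$ map into $\R^d$ whose derivatives of orders $0$ to $3$ are bounded by $M$. For each $m\ge1$ there is a randomized estimate $Z$ with $EZ=f(Eh_1)$ and $|Z|\le C_BM$. Its sample size is independent of the data, is at least $2m$, and has mean at most $2m+7$. As $m\to\infty$, $2m\,\cov(Z)\to\cov(f'(Eh_1)h_1)$.
\end{theorem}
\textbf{Proof:}
Let $U_{n,N}$ be the average of $f$ over the means of all subsets of size $n$ of $h_1,\ldots,h_N$. Given the data, the mean of a random subset has expectation $\bar h_N$ and covariance $(n^{-1}-N^{-1})S_N$, where $S_N$ is the sample covariance. Its fourth central moment is at most $C_Bn^{-2}$, by comparison with sampling with replacement (\citealp[Theorem 4]{hoeffding}, applied to Gaussian projections). Taylor's theorem gives, for every sample,
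\begin{equation}\label{eq:jack}
U_{n,N}=f(\bar h_N)+\tfrac12(n^{-1}-N^{-1})f''(\bar h_N)[S_N]+O(Mn^{-3/2}).
\end{equation}
The first two terms cancel in $A_n=2U_{4n,4n}-3U_{2n,4n}+U_{n,4n}$, so $|A_n|\le C_BMn^{-3/2}$. With $e_n=Ef(\bar h_n)$ we have $EA_n=(2e_{4n}-e_{2n})-(2e_{2n}-e_n)$, and $e_n\to f(Eh_1)$.

Choose level $i\ge0$ with probability $p_i=2^{-3i/2}/(2m)$, and no level with the remaining probability. Let
$$
Z=2U_{2m,2m}-U_{m,2m}+A_{m2^i}/p_i,
$$
where the last term is omitted if no level is chosen. The expectation telescopes to $f(Eh_1)$. The expected extra sample size is at most $\sum_i4m2^ip_i<7$. The last term of $Z$ is bounded by $C_BMm^{-1/2}$ and is nonzero with probability less than $1/m$. By (\ref{eq:jack}), the other two terms sum to $f(\bar h_{2m})+O(M/m)$. Hence $Z-f(Eh_1)-f'(Eh_1)(\bar h_{2m}-Eh_1)$ has second moment $O(m^{-2})$.
$\blacksquare$

A $p$-coin is a Bernoulli variable with mean $p$, where $p$ may be unknown. We use three ways of making coins.

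\begin{enumerate}
\item[(C1)] Given constants $A>1$ and $\epsilon>0$ with $Ap\le1-\epsilon$, an $Ap$-coin can be made from an expected number of at most $9.5A/\epsilon$ independent $p$-coins \citep{huber}.
\item[(C2)] If $|U|\le M$ and $EU\ge a>0$, an $(EU/M)$-coin can be made from $O(M/a)$ copies of $U$ on average. Flip coins with probability $(M-U)/(2M)$, double their mean by (C1), and take the complement.
\item[(C3)] If $0\le U\le M$, an $e^{-EU}$-coin can be made from $M$ copies on average. Draw a Poisson$(M)$ number of copies, flip a $(U/M)$-coin for each, and report success if all of them fail.
\end{enumerate}

Expected costs of compound procedures will be computed by Wald's identity without further comment.

\subsection{One Exactly Normal Estimate}

Let letters be drawn independently from a law $\mu$ on a finite alphabet. Each letter $a$ has a value $z_a\in\R^d$, and the set of values has diameter at most $D$. Write $b(\mu)$ and $V(\mu)$ for the mean and covariance of the value, and let $\cS_p=\{\mu:\min_a\mu_a\ge p\}$. Fix $p>0$ and any set $\cM_0\subseteq\cS_{2p}$. For $\mu\in\cS_p$ define
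$$
K(\mu)=\max\Big\{\|V(\mu)\|,\ \sup_{\nu\in\cM_0:\ b(\nu)\ne b(\mu)}\frac{|b(\nu)-b(\mu)|^2}{2\,\KL(\mu\|\nu)}\Big\}.
$$

If $\Delta=|b(\nu)-b(\mu)|>0$, then
\begin{equation}\label{eq:local}
\frac{\Delta^2}{2\,\KL(\mu\|\nu)}\le\|V(\mu)\|+2D\Delta.
\end{equation}
To see this, let $U$ be the component of $z-b(\nu)$ in the direction of $b(\mu)-b(\nu)$, and let $w=\|V(\mu)\|+\Delta^2$. Since $E_\nu U=0$, for $0<s<1/D$ we have
$$
\KL(\mu\|\nu)\ge E_\mu\log(1+sU)\ge s\Delta-\frac{s^2w}{2(1-sD)}.
$$
Take $s=\Delta/(w+D\Delta)$ and use $\Delta\le D$.

It follows that $K$ is continuous on $\cS_p$. Indeed, multiply the ratio in its definition by $\min\{1,(\Delta/r-1)_+\}$. The ratio becomes uniformly continuous on $\cS_p\times\cS_p$, and by (\ref{eq:local}) the value of $K$ changes by at most $4Dr$. Thus $K$ is a uniform limit of continuous functions.

\begin{theorem}\label{the:core}
Let $\epsilon>0$. For every large even integer $t$ there is a randomized procedure that reads a random number $L$ of letters and returns a point of $\R^d$, with the following properties.

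(1) For $\mu\in\cM_0$, the point has exactly the law $N(b(\mu),t^{-1}I)$.

(2) Uniformly over $\mu\in\cS_{2p}$, its total variation distance from this law is $O(e^{-\sqrt t})$, and $E_\mu|L/t-K(\mu)-2\epsilon|\to0$.
\end{theorem}

The proof starts from an unbiased but signed estimate of the target density. It is a Poisson product of the kind used by \cite{beskos}. Signed kernels are also used by \cite{lou}, for approximate reductions between models. We show that ours is positive apart from an exponentially small part. We remove that part, and then restore exactness by a repair that is very rarely needed.

\medskip\noindent\textbf{Proof:}
Write $\phi_\mu(y)=\phi(y\mid b(\mu),t^{-1}I)$. Positive constants $c,C$ may change from line to line, and never depend on $t$, $\mu$, $y$ or the data. All bounds are for large $t$.

\medskip\noindent\emph{Step 1: A signed kernel.}
Read a pilot sample of $\lceil\epsilon t\rceil$ letters, and let $\hat\mu$ be the Euclidean projection of its empirical law onto $\cS_p$. Put
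$$
\lambda=t(K(\hat\mu)+\epsilon),\qquad x_a=t(z_a-b(\hat\mu))/\lambda.
$$
Thus $\epsilon t\le\lambda\le Ct$ and $|x_a|\le C$. Read a Poisson$(\lambda)$ number of new letters. Given the pilot, their counts $N_a$ are independent Poisson$(\lambda\mu_a)$ variables. Define
$$
k=\prod_a(1-t^{-1}x_a\cdot\nabla)^{N_a}\,\phi_{\hat\mu}.
$$
For complex $w$, with the bilinear dot product,
$$
H(w):=\int e^{tw\cdot y}k(y)\,dy=e^{tw\cdot w/2+tw\cdot b(\hat\mu)}\prod_a(1+w\cdot x_a)^{N_a}.
$$
So $\int k=1$, and the mean of $k$ is $\bar y=b(\hat\mu)+t^{-1}\sum_aN_ax_a$. The Poisson generating function gives
\begin{equation}\label{eq:unb}
E_\mu[H(w)\mid\text{pilot}]=e^{tw\cdot w/2+tw\cdot b(\mu)},
\end{equation}
which is the transform of $\phi_\mu$.

Let $G_\gamma$ be the event that $\max_a|N_a/\lambda-\hat\mu_a|\le\gamma$, where $\gamma\le1$. On this event $\sum_aN_a\le Ct$, $|\bar y-b(\hat\mu)|\le C\gamma$, and
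$$
\Big\|t^{-1}\sum_aN_ax_ax_a^T\Big\|\le\frac{K(\hat\mu)+C\gamma}{K(\hat\mu)+\epsilon}.
$$
Hence there are constants $\gamma_0,s_0,c_1>0$ such that, on $G_{\gamma_0}$ and for real $|\theta|\le s_0$, we have $1+\theta\cdot x_a\ge1/2$ and the function $\Psi=t^{-1}\log H$ satisfies
$$
c_1I\le\Psi''(\theta)=I-t^{-1}\sum_a\frac{N_ax_ax_a^T}{(1+\theta\cdot x_a)^2}\le I.
$$
We may assume $\gamma_0\le c_1s_0/4$. For the rest of this step we work on $G_{\gamma_0}$. The inequality $|1+iu|\le e^{u^2/2}$ gives
\begin{equation}\label{eq:decay}
|H(\theta+i\omega)|\le H(\theta)e^{-c_1t|\omega|^2/2}.
\end{equation}
By Fourier inversion,
\begin{equation}\label{eq:inv}
k(y)=\Big(\frac t{2\pi}\Big)^d\int H(\theta+i\omega)e^{-t(\theta+i\omega)\cdot y}\,d\omega.
\end{equation}
Since $\Psi(\theta)\le\theta\cdot\bar y+|\theta|^2/2$, this is at most $Ct^{d/2}e^{t|\theta|^2/2-t\theta\cdot(y-\bar y)}$ in absolute value. For $\gamma\le\gamma_0$ we obtain
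\begin{equation}\label{eq:tail}
|k|\le Ct^{d/2},\qquad|k(y)|\le Ct^{d/2}e^{-t\gamma|y-\bar y|/2}\quad\text{if }|y-\bar y|\ge\gamma.
\end{equation}

Next, $k(y)>0$ when $|y-\bar y|\le\gamma_0$. For such $y$, the function $\Psi(\theta)-\theta\cdot y$ is zero at the origin and positive on $|\theta|=s_0$. It therefore has an interior minimum, at which $\Psi'(\theta)=y$. Use this $\theta$ in (\ref{eq:inv}), substitute $\omega=u/\sqrt t$, and remove the positive factor $H(\theta)e^{-t\theta\cdot y}$. The integrand is
$$
\exp\{-u^T\Psi''(\theta)u/2+O(|u|^3/\sqrt t)\}
$$
for $|u|\le t^{1/7}$, and its modulus is at most $e^{-c_1|u|^2/2}$ everywhere. Its integral is $(2\pi)^{d/2}\det\Psi''(\theta)^{-1/2}+o(1)$ uniformly, which is positive.

For $0<\gamma\le\gamma_0$, define
$$
k_\gamma(y)=k(y)\,1(G_\gamma)\,1(|y-\bar y|\le\gamma),\qquad q^\gamma_\mu(y)=E_\mu k_\gamma(y).
$$
These functions are nonnegative, increase with $\gamma$, and vanish outside a fixed ball. By (\ref{eq:tail}), $\int k_\gamma\le1+e^{-ct}$ for each fixed $\gamma$.

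\medskip\noindent\emph{Step 2: Absolute error.}
We claim that for each $\gamma\le\gamma_0$ there is $c_\gamma>0$ with
\begin{equation}\label{eq:abs}
\sup_{\mu\in\cS_p}\sup_y|q^\gamma_\mu(y)-\phi_\mu(y)|\le e^{-c_\gamma t}.
\end{equation}
Pilots with $|\hat\mu-\mu|>\gamma/2$ have exponentially small probability, and both $k_\gamma$ and $\phi_\mu$ are $O(t^{d/2})$. So condition on a pilot with $|\hat\mu-\mu|\le\gamma/2$. Then $G_\gamma$ fails with probability at most $e^{-ct}$. By (\ref{eq:tail}) we may drop the restriction $|y-\bar y|\le\gamma$. By (\ref{eq:unb}) and inversion, the remaining error is at most
$$
t^d\int\big|E[H(i\omega)1(G_\gamma)]-EH(i\omega)\big|\,d\omega.
$$
We have $E|H(i\omega)|^2\le\exp\{\lambda\sum_a\mu_a(\omega\cdot x_a)^2\}\le e^{Ct|\omega|^2}$. By the Cauchy-Schwarz inequality, the integrand is exponentially small on $|\omega|\le s$ if $s$ is a small enough constant. On $|\omega|>s$ it is at most $2e^{-c_1t|\omega|^2/2}$, by (\ref{eq:unb}) and (\ref{eq:decay}). This proves (\ref{eq:abs}).

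\medskip\noindent\emph{Step 3: Domination on $\cM_0$.}
We claim that for a small enough $\gamma$,
\begin{equation}\label{eq:dom}
q^\gamma_\nu(y)\le(1+e^{-ct})\phi_\nu(y)\qquad\text{for all }\nu\in\cM_0\text{ and all }y.
\end{equation}
If $|y-b(\nu)|^2\le c_{\gamma_0}$, then $\phi_\nu(y)\ge e^{-c_{\gamma_0}t/2}$. The claim follows from $q^\gamma_\nu\le q^{\gamma_0}_\nu$ and (\ref{eq:abs}).

For the other $y$, condition on any pilot. On $G_\gamma$, the likelihood ratio of the counts under $\nu$ relative to $\hat\mu$ is
$$
\prod_a(\nu_a/\hat\mu_a)^{N_a}\le e^{-\lambda\KL(\hat\mu\|\nu)+C\gamma t}.
$$
The right side therefore bounds the conditional probability of $G_\gamma$ under $\nu$. With $\epsilon'=\epsilon/(1+\max K)$, the definition of $K$ gives
$$
\lambda\KL(\hat\mu\|\nu)\ge(1+\epsilon')\,t\,|b(\hat\mu)-b(\nu)|^2/2.
$$
Also $k_\gamma(y)\le Ct^{d/2}$, and $k_\gamma(y)=0$ unless $|y-b(\hat\mu)|\le C\gamma$. Consequently
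$$
q^\gamma_\nu(y)\le C\phi_\nu(y)\exp\{-t(\epsilon'c_{\gamma_0}/2-C\gamma)\},
$$
where $C$ does not depend on $\gamma$. This proves (\ref{eq:dom}).

Fix such a $\gamma$ and write $q_\mu=q_\mu^\gamma$. With $r^2=c_\gamma$, the bound (\ref{eq:abs}) gives, for all $\mu\in\cS_p$,
\begin{equation}\label{eq:rel}
\int|q_\mu-\phi_\mu|\le e^{-ct},\qquad|1-q_\mu(y)/\phi_\mu(y)|\le e^{-ct}\quad\text{if }|y-b(\mu)|\le r.
\end{equation}

\medskip\noindent\emph{Step 4: The procedure.}
Put $\eta=e^{-\sqrt t}$. Choose a smooth nondecreasing function $\chi\le1+\eta/4$ that equals the identity on $[0,1+\eta/8]$, is constant beyond $1+\eta/4$, and has its first four derivatives bounded by $C\eta^{-4}$. Define
$$
v_\mu=(1-\eta)\big(1-\chi(q_\mu/\phi_\mu)\big)\in[-\eta/4,1],\qquad R_\mu=(\eta+v_\mu)\phi_\mu.
$$
The procedure computes $k_\gamma$ and returns a point from the sub-probability density $(1-\eta)k_\gamma$. With the remaining probability it makes a repair: using new letters, it returns a point from the density proportional to $R_\mu$.

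For $\nu\in\cM_0$, (\ref{eq:dom}) shows that $R_\nu=\phi_\nu-(1-\eta)q_\nu$. The mass of $R_\nu$ is then exactly the probability of a repair, so the output has density $\phi_\nu$. For any $\mu\in\cS_{2p}$, (\ref{eq:rel}) shows that a repair has probability at most $2\eta$ and that the total variation error is $O(\eta)$.

Before any repair, the procedure reads $\lceil\epsilon t\rceil+\mathrm{Poisson}(\lambda)$ letters. Divided by $t$, this converges to $K(\mu)+2\epsilon$ in mean, uniformly, because $K$ is uniformly continuous. Since $\eta t^C\to0$, it remains only to carry out the repair with an expected number of at most $t^C$ letters.

\medskip\noindent\emph{Step 5: Two coins for the repair.}
Let $\xi_\mu(y)$ be the probability that the mean value of $t$ letters is farther than $r/2$ from $y$, and let $\psi=\xi^t$. Dropping the subscript $\mu$, we split the residual as
\begin{equation}\label{eq:split}
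\frac R\eta=\phi F_1+\frac{\phi\psi}{\eta}F_2,\qquad F_1=1-\frac\psi2+\frac{(1-\psi)v}{\eta},\qquad F_2=\frac\eta2+v.
\end{equation}
Here $F_1\ge1/4$ and $F_2\ge\eta/4$.

Fix $y$ and regard these quantities as functions of $\mu$. The function $q$ is a polynomial of degree at most $Ct$ with nonnegative coefficients. On $\cS_p$ its derivatives of order $j\le4$ are therefore bounded by $(Ct)^jq$. Unless $q$ is identically zero, $y$ lies in a fixed ball, and the derivatives of $q/\phi$ are then bounded by $(Ct)^jq/\phi$. Since $\chi$ is constant beyond $2$, the $C^4$ norm of $v$ on $\cS_p$ is at most $e^{C\sqrt t}$. Likewise $\psi\le1$ has degree $t^2$ and nonnegative coefficients, so its $C^4$ norm is at most $t^C$.

Let $\zeta$ be a fixed smooth function on the hyperplane $\sum_a\mu_a=1$ that equals one on $\cS_{2p}$ and is supported in the interior of $\cS_p$. We have $|\zeta(1-\psi)v|\le e^{-ct}$ everywhere. This follows from (\ref{eq:rel}) when $|y-b(\mu)|\le r$, and otherwise from $1-\psi\le t(1-\xi)$ and Hoeffding's inequality. The Landau-Kolmogorov inequality
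$$
\|F^{(j)}\|_\infty\le C\|F\|_\infty^{1-j/4}\|F^{(4)}\|_\infty^{j/4},\qquad j\le3,
$$
shows that $\zeta(1-\psi)v$ is exponentially small in $C^3$ norm as well. It remains so after division by $\eta$.

Thus $\zeta F_1$ has $C^3$ norm at most $t^C$, and $\zeta F_2$ has $C^3$ norm at most $e^{C\sqrt t}$, uniformly in $y$. Apply Theorem \ref{the:unb} with $m=1$ to the indicator vectors of the letters, and then apply (C2). This gives constants $M_1=t^C$ and $M_2=e^{C\sqrt t}$ such that, for $\mu\in\cS_{2p}$, we can make an $(F_1/M_1)$-coin at expected cost $t^{C'}$ and an $(F_2/M_2)$-coin at expected cost $e^{C'\sqrt t}$.

\medskip\noindent\emph{Step 6: The repair.}
Write $b=b(\mu)$, and let $z,z'$ be the values of two new letters. We first draw from $N(b,I)$ at constant expected cost. Propose $y\sim N(0,2I)$, and accept it by (C3) with
$$
U=\tfrac12(y-z)\cdot(y-z')-\tfrac14|y|^2+C_0.
$$
For a large constant $C_0$ we have $0\le U\le C(1+|y|^2)$. The acceptance probability is $2^{-d/2}e^{-C_0}$, and an accepted point is $N(b,I)$. Averaging such points gives draws from $N(b,t^{-1}I)$ and $N(b,2t^{-1}I)$ at expected cost $O(t)$.

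There is a constant $c_0>0$ with $\xi(y)e^{-|y-b|^2/4}\le1-2c_0$ for all $y$, because $\xi(y)\le1/2$ when $|y-b|\le r/4$. A $\xi$-coin takes $t$ letters. Applying (C3) to $\frac14(y-z)\cdot(y-z')+C_0\ge0$ gives an $e^{-|y-b|^2/4-C_0}$-coin. Applying (C1) to the product of these two gives a coin with mean $(1+c_0)\xi(y)e^{-|y-b|^2/4}$.

A trial is one of the following two experiments, chosen with equal probability.
\begin{enumerate}
\item Draw $y\sim N(b,t^{-1}I)$ and accept it with an $(F_1/M_1)$-coin.
\item Draw $y\sim N(b,2t^{-1}I)$, and continue only if $t$ independent coins of the kind just constructed all succeed. The surviving points have sub-density $2^{-d/2}(1+c_0)^t\phi\psi$. Continue further with the known probability $2^{d/2}(1+c_0)^{-t}M_2/(\eta M_1)\le e^{-ct}$. Then accept with an $(F_2/M_2)$-coin.
\end{enumerate}
By (\ref{eq:split}), the accepted points have sub-density $R/(2\eta M_1)$. The first experiment alone makes the acceptance probability at least $1/(8M_1)$. The expensive coin is flipped with probability at most $e^{-ct}$, so a trial has expected cost at most $t^C$. Repeating trials until one is accepted completes the repair at polynomial expected cost.
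$\blacksquare$

\subsection{Extending to Sequences of Estimators}

\begin{theorem}\label{the:main}
Let $\beta$ be smooth, let $\cP_0\subseteq\cP$ be arbitrary, and let $\delta>0$. There is a valid converter with $\sup_P\delta_0(P)\le\delta$ and $\sup_PE_PN(t)\le C(1+t)$ that has the following property. Let $P\in\cP$, and suppose that either

(a) $\cP_0$ is weakly compact and $\beta$ is weakly continuous on $\cP_0$, or

(b) $\beta(Q)=\beta(P)$ for all $Q\in\cP_0$.

\noindent Then for any $P_t\in\cP$ converging to $P$ in total variation, and in particular for $P_t=P$,
$$
E_{P_t}\big(N(t)/t-\kappa(P)\big)_+\to0\qquad\text{as }t\to\infty.
$$
\end{theorem}
\textbf{Proof:}
\emph{Letters.} Give the sample space a totally bounded metric that induces its topology, and fix a sequence of finite Borel partitions whose mesh tends to zero. A scheme consists of a representation from our family, an integer $m\ge1$, one of these partitions $\Pi$, and an integer $j\ge2$. There are countably many schemes.

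A scheme makes one letter as follows. Apply Theorem \ref{the:unb} to the values of $h$ on disjoint groups of $l$ observations. This gives an unbiased estimate $Z$ of $\beta(P)$, lying in $[-B,B]^d$ for some integer $B$. It uses at least $n=2ml$ observations, and $n'\le n+7l$ on average. Round $Z$ at random, without bias, to the grid of mesh $1/j$ in this cube. The letter consists of the grid point and the cells of $\Pi$ that contain the first $n$ observations. With probability $1/j$, replace it by a uniformly chosen letter. The value of a letter is its grid point times $j/(j-1)$.

The law $\mu_P$ of a letter has $b(\mu_P)=\beta(P)$, and lies in $\cS_{2p}$ for some $p>0$ that depends only on the scheme. By coupling, $\mu_P$ is continuous in $P$ for the total variation distance.

Apply Theorem \ref{the:core} with $\cM_0=\{\mu_Q:Q\in\cP_0\}$ and $\epsilon=1/j$. The number of observations used, divided by $t$, converges in mean and uniformly in $P$ to the cost of the scheme,
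$$
c(P)=n'\big(K(\mu_P)+2/j\big).
$$
Indeed, by Wald's identity, replacing $L$ by $L_0=\lfloor t(K(\mu_P)+2/j)\rfloor$ changes the number of observations by $n'E|L-L_0|=o(t)$ in mean. The sample sizes of the first $L_0$ letters are i.i.d.\ with a law that does not depend on $P$, so the law of large numbers applies uniformly.

\medskip\noindent\emph{The converter.} Enumerate the schemes, with costs $c_1,c_2,\ldots$. Given $J$, read $\lceil\sqrt t\rceil$ letters from each of the first $J$ schemes and estimate their costs from the projected empirical laws. Run the scheme with the smallest estimate on new data. The output is exact on $\cP_0$ whichever scheme is chosen. Each $K$ is bounded and uniformly continuous, so the number of observations divided by $t$ converges in mean to $\min_{i\le J}c_i(P)$, uniformly in $P$.

Let $J=J(t)\to\infty$ so slowly that this uniform error still tends to zero, and that the total variation error is at most $t^{-2}$ for all large $t$. Divide the time axis into blocks of lengths $t_i=t_0+2i$, where $t_0$ is a large even integer with $\sum_it_i^{-2}\le\delta$. For block $i$, run the procedure with $t=t_i$ on new observations to obtain $y_i$. Let the increment of $Y$ over the block be $t_iy_i$, and fill in the block with an independent Brownian bridge. Let $N(t)$ count the observations used by the blocks that begin before $t$.

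The blocks are independent, so $Y$ has law $W_{\beta(P)}$ for $P\in\cP_0$. For any $P$, the error $\delta_s(P)$ is at most the sum of $t_i^{-2}$ over the blocks that end after $s$. The converter is therefore valid, with $\delta_0\le\delta$. The block containing $t$ has length $O(\sqrt t)$. Hence $\sup_PE_PN(t)\le C(1+t)$, and for each fixed $i$,
$$
\sup_{P\in\cP}E_P\big(N(t)/t-c_i(P)\big)_+\to0.
$$
Since $c_i(P_t)\to c_i(P)$, it remains to prove that $\inf_ic_i(P)\le\kappa(P)$. Note that $\rho(P)<\infty$ by Theorem \ref{the:lower}.

\medskip\noindent\emph{Choice of a scheme.} Fix $P$ and $\epsilon>0$, and write $\Delta_Q=|\beta(Q)-\beta(P)|$. Choose a representation, and then $m$, so that
$$
n'\|\cov_P(Z)\|\le\sigma^2(P)+\epsilon,\qquad n'\le(1+\epsilon)n.
$$
The letter values have diameter at most $D=4B\sqrt d$ for all $\Pi$ and $j$. Also $V(\mu_P)\to\cov_P(Z)$ as $j\to\infty$. Put $r=\epsilon/(2Dn')$. By (\ref{eq:local}), for large $j$ the variance term and all $Q$ with $\Delta_Q<r$ contribute at most $\sigma^2(P)+3\epsilon$ to $n'K(\mu_P)$.

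Let $\mathcal Q=\{Q\in\cP_0:\Delta_Q\ge r\}$. In case (b) this set is empty, and we are done. In case (a) it is compact. Each $Q\in\mathcal Q$ satisfies $(\rho(P)+\epsilon)\KL(P\|Q)>\Delta_Q^2/2$. By the Donsker-Varadhan formula, there is a bounded Lipschitz function $u$ with
$$
(\rho(P)+\epsilon)\big(E_Pu-\log E_Qe^u\big)>\Delta_Q^2/2.
$$
Both sides are continuous in $Q$. Thus finitely many functions $u$ serve for all of $\mathcal Q$, with a common positive margin. Choose $\Pi$ so that these functions are nearly constant on its cells, and replace them by their infima on the cells. Writing $P_\Pi$ for the law of the cell, we get
\begin{equation}\label{eq:part}
(\rho(P)+\epsilon)\,\KL(P_\Pi\|Q_\Pi)\ge\Delta_Q^2/2\qquad\text{for all }Q\in\mathcal Q.
\end{equation}

Finally let $j\to\infty$, and take any $Q_j\in\mathcal Q$. Pass to a subsequence along which $(Q_j)_\Pi\to\nu$ and $\Delta_{Q_j}\to\Delta\ge r$. By data processing and lower semicontinuity,
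$$
\liminf_j\KL(\mu_P\|\mu_{Q_j})\ge n\,\KL(P_\Pi\|\nu)\ge\frac{n\Delta^2}{2(\rho(P)+\epsilon)}.
$$
The last step uses (\ref{eq:part}) and the continuity of $\KL(P_\Pi\|\cdot)$ as a map into $[0,\infty]$. So for large $j$, the set $\mathcal Q$ contributes at most $(1+\epsilon)(\rho(P)+2\epsilon)$ to $n'K(\mu_P)$. Since $2n'/j\to0$ and $\epsilon$ is arbitrary, $\inf_ic_i(P)\le\kappa(P)$.
$\blacksquare$

Combining Theorems \ref{the:lower} and \ref{the:main} identifies the optimal cost.

\begin{corollary}\label{cor:opt}
Let $\beta$ be smooth. At every $P$ where (a) or (b) holds and the estimators are efficient, the converter of Theorem \ref{the:main} satisfies $N(t)/t\to\kappa(P)$ in mean, and no valid converter has $\liminf E_PN(t)/t<\kappa(P)$.
\end{corollary}

When $\cP_0=\cP$ we have $\rho\ge\sigma_*^2$, so the optimal cost in Corollary \ref{cor:opt} is simply $\rho(P)$. When $\cP_0=\emptyset$ it is $\sigma^2(P)$, however small the permitted error $\delta$. The cost can therefore jump between an arbitrarily small error and no error at all.

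\section{Applications to Online Experiments}

\subsection{A Mixture Test of Exact Size}

\begin{corollary}\label{cor:test}
Let $\beta$ be smooth, let $\cP_0=\{P:\beta(P)=0\}$, and compute (\ref{eq:msprt}) from the converter of Theorem \ref{the:main}. Let $g$ have no atom at zero, and let $0<\alpha<1$.

(1) For every $P\in\cP_0$, $P(\sup_t\Lambda_t^g>1/\alpha)=\alpha$.

(2) As $\tau\to0$, let $P_\tau\to P\in\cP_0$ in total variation with $\beta(P_\tau)/\tau\to u$, and scale the prior $g$ by $\tau$. Let $T$ be the rejection time of the unscaled Brownian test. Then for every $x>0$,
$$
\liminf_{\tau\to0}P_\tau\big(\text{rejection within }x/\tau^2\text{ observations}\big)\ge W_u\big(T<x/\sigma^2(P)\big).
$$
\end{corollary}
\textbf{Proof:}
Under $W_0$, $\Lambda^g$ is a continuous martingale that starts at one and tends to zero. This gives (1).

For (2), the law of $Y$ on a fixed interval $[0,s]$ converges in total variation, because $N(s)$ is finite. The later increments are Brownian up to the error $\delta_s$. Hence $\tau Y(\cdot/\tau^2)$ converges weakly to $W_u$. For $x'<x/\sigma^2(P)$, the set of paths with $T<x'$ is open. By case (b) of Theorem \ref{the:main}, $N(x'/\tau^2)\le x/\tau^2$ with probability tending to one. Apply the portmanteau theorem and let $x'$ increase to $x/\sigma^2(P)$.
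$\blacksquare$

For a scalar parameter, or when the asymptotic covariance is a multiple of the identity, the right side of (2) is the power predicted by the Gaussian approximation. The same path serves every prior and every level. The martingale property holds in the filtration of $Y$. Since (1) concerns the supremum, however, the type I error is at most $\alpha$ even if the analyst uses the raw data to decide when to stop.

\subsection{Binary Outcomes}

Differences of proportions are smooth on the whole parameter cube. The log risk ratio and log odds ratio are smooth when the rates lie in a closed interval within $(0,1)$. Condition (a) holds for every closed $\cP_0$, and the sample proportions are efficient at interior points. With several balanced arms, the null covariance of the contrasts is a multiple of a known matrix. A fixed linear map makes it a multiple of the identity, so Corollary \ref{cor:test} loses no local power.

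Exactness at all parameter values is much more expensive. For a single proportion $\beta=p\in[0,1]$ its cost is
$$
\rho(p)=\sup_{q\ne p}\frac{(q-p)^2}{2\{p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\}}.
$$
At $p=1/2$ this equals the variance $1/4$. At $p=0.01$ it exceeds $0.2$, as the choice $q=0.72$ shows. That is more than twenty times the variance.

For the log risk ratio or log odds ratio with rates ranging over all of $(0,1)$, let one rate $q$ tend to zero. The numerator of $\rho$ grows like $\log^2q$ and the denominator like $\log(1/q)$. By Theorem \ref{the:lower}, no converter that is exact at all rates has a finite expected sample size.

\subsection{Numeric Outcomes}

Differences of means of bounded outcomes are smooth with no model at all. We now verify Definition \ref{def:smooth} for the two general classes of estimators.

\subsubsection{Maximum Likelihood}

\begin{theorem}\label{the:mle}
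Let $\cP=\{P_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact subset of an open Euclidean set $O$. Suppose that on $O$ the density $p_\theta$ is an injective $C^3$ map into $L^1$, that $\nabla p_\theta=s_\theta p_\theta$ with finite nonsingular information $I_\theta=E_\theta s_\theta s_\theta^T$, and that $\beta$ is $C^3$. Then $\beta$ is smooth, and the representations can be chosen so that $\sigma^2(P_\theta)\le\|\beta'I_\theta^{-1}\beta'^T\|$ for all $\theta\in\Theta$.
\end{theorem}
\textbf{Proof:}
Let $\Theta'\subset O$ be a compact neighborhood of $\Theta$. Near any point, the expectation of a suitably truncated score is a local diffeomorphism in $\theta$. Cover $\Theta'$ by finitely many such open neighborhoods. The pairs of points that share none of them form a compact set off the diagonal, and finitely many indicator functions separate these pairs. Stack all these bounded functions into $h$. Then $\theta\mapsto E_\theta h$ is an injective immersion on $\Theta'$. A partition of unity gives a $C^3$ map $\vartheta$ with $\vartheta(E_\theta h)=\theta$ near $\Theta$.

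For a bounded $\R^d$-valued function $u$, put $r(\theta)=\beta(\theta)-E_\theta u$. Then
$$
\beta(\theta)=E_\theta u+r(\vartheta(E_\theta h))
$$
is a representation, with variance $\|\cov_\theta(u+r'\vartheta'h)\|$. Let $u$ range over the rational simple functions on a countable generating algebra. These are dense in every $L^2(P_\theta)$. As $u\to\beta'I_\theta^{-1}s_\theta$, we have $r'(\theta)=\beta'-E_\theta us_\theta^T\to0$, so the variance tends to $\|\beta'I_\theta^{-1}\beta'^T\|$.
$\blacksquare$

Condition (a) holds for any closed subset of $\Theta$. The estimators are efficient at interior points where the divergence has its usual quadratic expansion. This covers normal arms with unequal variances, on compact parameter sets.

\subsubsection{Generalized Method of Moments}

Let the sample space be compact and $\cP$ weakly closed. Let the moment function $\gamma(x,\theta)$ and all its $\theta$-derivatives be jointly continuous for $\theta$ in a closed ball. Suppose that for each $P\in\cP$ the equation $E_P\gamma=0$ has a unique solution, which is interior, and at which the Jacobian has full column rank and $\gamma$ has nonsingular covariance.

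Regard $h(x)=(\gamma(x,\cdot),\gamma\gamma^T(x,\cdot))$ as an element of a Sobolev Hilbert space that embeds in $C^4$. The means $E_Ph$ form a compact set. Near this set, the implicit function theorem shows that the two-step GMM estimator is a $C^3$ function of the sample mean of $h$. Thus any subvector of $\theta$ is smooth, with $\sigma^2$ given by the optimally weighted GMM covariance. Condition (a) holds for every closed $\cP_0$.

\subsection{The Non-parametric Behrens-Fisher Problem}

Let an observation be a pair $(X,X')$ of independent outcomes, one from each arm, with arbitrary distributions on the line. Let
$$
\beta=P(X<X')+\tfrac12P(X=X')-\tfrac12
$$
be the centered area under the curve. For each $l$, the Mann-Whitney statistic of $l$ pairs gives a representation. As $l\to\infty$ its variance tends to
$$
\sigma^2=\mathrm{var}\,F_1(X')+\mathrm{var}\,F_2(X),
$$
where $F_1$ and $F_2$ are the mid-distribution functions of $X$ and $X'$. This is the variance used by \cite{brunner}. It is also the information bound, as one sees by perturbing each density linearly in the direction of its influence function.

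Corollary \ref{cor:test} now gives a sequential test whose size is exactly $\alpha$ for every pair of distributions with $\beta=0$. No assumption on ties, tails or shape is needed, and the test has the local power of the Brunner-Munzel statistic. Exact size alone is easy to obtain by comparing outcomes within pairs. For equal continuous distributions, that approach has variance $1/4$ per pair, while here $\sigma^2=1/6$. For an ordinal outcome with finitely many levels, condition (a) holds as well, and Corollary \ref{cor:opt} gives the optimal cost of exactness under all alternatives.

\section{Discussion}

For smooth parameters and i.i.d.\ data, the Brownian model of a sequence of estimators can be made to hold exactly. Asking for this under the null hypothesis has no first order cost at the null or at local alternatives. Asking for it everywhere replaces the variance by the global quantity $\rho$, which can be much larger or infinite.

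The results have limits. The converter is randomized, and its optimality is a first order statement. We have not optimized the block lengths, which may be too long for direct use. The optimal rate is proved under conditions (a) or (b), although exactness needs neither. For a vector parameter, an isotropic Brownian motion must pay for the direction with the largest variance. Finding the second order term of the cost, and a converter with short blocks, are natural next problems.

\end{document}
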